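# Efficient, Pareto improving processes and the core

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what fraction of its stand-alone gain from trade can be guaranteed to every coalition by an efficient, Pareto improving exchange process that learns preferences only along its own path. There are $n\ge3$ traders and $l$ goods. Utilities are linear in money, and smooth and strictly concave in the other goods. Net trades are unrestricted, and the total gain from trade has a known positive lower bound. For $2\le l\le n$, we give a rule for revising the share ratios that guarantees the fraction $1/(7l\log_2(4n/l))$. Once $l$ exceeds an absolute constant, this is best possible up to an absolute factor. For even $n$ and $l\ge3$, share ratios that are a continuous function of the current gradients guarantee at most $2/(n-2)$. If efficiency is dropped and the process need only avoid hurting anyone, every fraction below one can be guaranteed.

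keywords: Pareto improvement, exchange process, share ratios, core

JEL Classification: C61, C71, C78, D51

## 1 Introduction

Suppose that $n$ traders agree to exchange goods in small steps. At each step they report their marginal rates of substitution, make an efficient, Pareto improving trade and divide the gain in some ratios. A gain once received is never taken back. When no further improvement is possible, a group of traders may find that it would have done much better by trading on its own. We ask how far the choice of share ratios can prevent this.

Efficiency is meant in the sense of Yun [14]: no other feasible local change of the same Euclidean length is better for everyone. Yun shows how to compute such a change from an equity criterion, and leaves the criterion to the negotiators. We let it be revised continually, on the basis of everything observed so far. We call such a procedure *local*. It *guarantees* $\alpha$ if, in every economy, every coalition ends with at least $\alpha$ times the gain it could obtain by itself. To guarantee one is to end always in the core.

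A simple example shows the difficulty. A buyer values a good at about 3 and a seller at about 1. When one unit has changed hands, a gain of about 2 has been divided. If the buyer's marginal valuation now falls abruptly, the competitive price is near 1 and nearly all the competitive gain is the buyer's. If the seller's rises abruptly instead, the price is near 3 and nearly all of it is the seller's. Nothing observed earlier separates the two cases, and almost nothing is left with which to correct the division.

Let $\alpha(n,l)$ be the supremum of the guarantees of efficient local procedures, over the quasi-linear economies of Section 1.1 with $n$ traders and $l$ goods. Our main result is that there are absolute constants $C$ and $l_0$ such that

$$\frac{1}{7\,l\log_2(4n/l)}\ \le\ \alpha(n,l)\ \le\ \frac{C}{l\log_2(4n/l)},\qquad l_0\le l\le n. \tag{1}$$

The left inequality holds for all $2\le l\le n$. The procedure that attains it gives each individual the same fraction of his competitive gain. We do not determine the order of $\alpha(n,l)$ for $l<l_0$, and we do not treat income effects.

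The MDP process of Malinvaud [10] and Drèze and de la Vallée Poussin [9] can generate any share ratios. Champsaur [4] and Cornet [6] show that suitable ratios lead to any individually rational Pareto optimum, but the ratios are chosen with knowledge of the whole economy. D'Aspremont and Tulkens [8] study exchange as a gradient process. Closest to our question, Tulkens and Zamir [13] divide the instantaneous gain by solving a local cooperative game. We measure coalitions against what they could obtain in the original economy. Chander [5] gives a procedure leading to the core of an economy with a public good. Aziz, Guo and Sun [2] study irrevocable sharing among players who arrive over time, and Onyeze, Lin, Banerjee and Tardos [11] obtain a logarithmic approximation to the core in the repeated allocation of public goods. We know of no earlier bounds like (1) for exchange processes.

We first show that in exchange every share ratio is compatible with efficiency. We then prove the two sides of (1). Next, we find the exact guarantee $2/n$ when $n$ is even and $l>n/2$. We also show that, for even $n$ and $l\ge3$, the M70 process and Yun's two programs with fixed parameters guarantee only $O(1/n)$. Finally, we show that the loss in (1) is due to efficiency: a process allowed to make trades that benefit nobody can guarantee any fraction below one.

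### 1.1 Mathematical Preliminaries

Let $n\ge3$ and $l\ge2$. We write $\Delta$ for the unit simplex in $R^n$, $|\cdot|$ for the Euclidean norm and $\|y\|_1=\sum_i|y_i|$.

Good $l$ is money. The net trade of trader $i$ is $x_i=(z_i,m_i)\in R^{l-1}\times R$, and his gain is $u_i(z_i)+m_i$. Let $Z=\{z\mid\sum_iz_i=0\}$ and $W(z)=\sum_iu_i(z_i)$. An *economy* is a list of smooth, strictly concave functions $u_i:R^{l-1}\to R$, with $u_i(0)=0$ and $Du_i\gg0$, such that $W$ attains a maximum $W^*\ge1$ on $Z$. Any other known positive lower bound on $W^*$ would serve equally well. No common bound on curvature is assumed.

The maximizer $z^*$ is unique, and the sets $\{z\in Z\mid W(z)\ge w\}$ are compact. The gradients $Du_i(z_i)$ are all equal at $z\in Z$ if and only if $z=z^*$. Their common value there is the competitive price $p^*$. The *competitive gain* of trader $i$ is

$$c_i=u_i(z_i^*)-p^*\cdot z_i^*=\max_y\,\{u_i(y)-p^*\cdot y\},$$

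and $\sum_ic_i=W^*$. The stand-alone gain of a coalition $S$ is

$$v(S)=\sup\Big\{\sum_{i\in S}u_i(z_i)\ \Big|\ \sum_{i\in S}z_i=0\Big\}.$$

Clearly $v(S)\le\sum_{i\in S}c_i$. This is the usual fact that competitive payoffs are in the core [12].

Let $V_i=(Du_i(z_i),1)$. A local change $d$ is feasible if $\sum_id_i=0$, and Pareto improving if $V_i\cdot d_i>0$, all $i$. By [14, Lemma 1 and Section 3.1], a Pareto improving change is efficient if and only if, for some non-zero $\mu\ge0$,

$$d_i=\mu_iV_i-\frac1n\sum_j\mu_jV_j,\qquad i=1,\dots,n. \tag{2}$$

## 2 Main Results

Yun shows that the MDP process need not be efficient, and gives a test, Condition F, for whether an efficient change can generate given share ratios. In exchange, the test is always passed.

**Lemma 1** *Let $V_1,\dots,V_n$ be strictly positive and not all proportional. For each $s\in\Delta$, exactly one $\mu\in R^n$ makes the change (2) satisfy $V_i\cdot d_i=s_i$, all $i$. This $\mu$ is non-negative and non-zero.*

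**Proof.** The equations read $G\mu=s$, where $G_{ii}=(1-\frac1n)|V_i|^2$ and $G_{ij}=-\frac1nV_i\cdot V_j<0$ for $i\ne j$. We have $\mu\cdot G\mu=|d|^2$. If $d=0$, the vectors $\mu_iV_i$ are all equal, which forces $\mu=0$. So $G$ is positive definite. The rest is the classical argument for Stieltjes matrices [3]. Split $\mu=G^{-1}s$ into its positive and negative parts. Then

$$0\le\mu^-\cdot s=\mu^-\cdot G\mu^+-\mu^-\cdot G\mu^-\le-\mu^-\cdot G\mu^-,$$

and $\mu^-=0$. ■

Denote this change by $d(z,s)$. An *efficient process* is an absolutely continuous solution, on each compact part of $[0,W^*)$, of

$$\frac{dx}{dw}=d(z(w),s(w)),\qquad x(0)=0,$$

where $s(w)\in\Delta$ is measurable. Since $W(z(w))=w$, the date is the aggregate gain so far. The field $d$ is smooth off $z^*$, and the compact sets $\{z\in Z\mid 0\le W(z)\le w\}$, $w<W^*$, avoid $z^*$. Hence every $s(\cdot)$ defines a unique process, and $z(w)\to z^*$. The final gain of trader $i$ is $g_i=\int_0^{W^*}s_i(w)\,dw$. We allow zero shares, which only strengthens our upper bounds.

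A *procedure* assigns a process to each economy. It is *local* if the following holds. Whenever an economy $E'$ has the same $u_i$ as $E$ on a neighborhood of the set $z_i([0,w])$ traced in $E$, all $i$, the two processes agree up to date $w$. The procedure *guarantees* $\alpha$ if $\sum_{i\in S}g_i\ge\alpha v(S)$ for every $S$ in every economy.

Our share ratios come from the next lemma, a form of Auerbach's lemma. Similar weights are used in $\ell_1$ regression [7].

**Lemma 2** *For each subspace $Y\subset R^n$ of dimension at most $l$, there is $s\in\Delta$ such that $|y_i|\le l\,s_i\|y\|_1$ for all $y\in Y$ and all $i$.*

**Proof.** We may assume $r=\dim Y\ge1$. Choose $y^1,\dots,y^r\in Y$ with $\|y^k\|_1=1$ so as to maximize their absolute determinant in a fixed basis of $Y$. By Cramer's rule, every $y\in Y$ is $\sum_k\xi_ky^k$ with $|\xi_k|\le\|y\|_1$. Take $s_i=\frac1r\sum_k|y_i^k|$. ■

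**Theorem 3** *Let $2\le l\le n$. There is an efficient local procedure, with strictly positive share ratios that are revised finitely often, such that in every economy*

$$g_i\ge\frac{c_i}{7\,l\log_2(4n/l)},\qquad\text{all } i.$$

*In particular, the left inequality of (1) holds.*

**Proof.** Let $J=\lfloor\log_2(2n/l)\rfloor\ge1$. A *period* is an interval $I=[(k-1)\delta,k\delta]$, where $\delta\ge2^{-J}$ is a power of two and $k$ is an integer with $1\le k<2^J$. Its *successor* is $I^+=[k\delta,(k+1)\delta)$.

At the end of $I$, form the $l$ vectors in $R^n$ that list the changes over $I$ in $u_i(z_i)$ and in each coordinate of $z_i$. Let $Y_I$ be their span, and let $s^I$ be given by Lemma 2, with a fixed choice for each subspace. If $w\in I^+$, then $\delta\le w<2^J\delta$. So the number $k(w)$ of successors containing $w$ is at most $J$. Put

$$s_i(w)=\frac1{J+1}\sum_{I:\,w\in I^+}s_i^I+\Big(1-\frac{k(w)}{J+1}\Big)\frac1n .$$

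These ratios are positive, depend only on the past and change only at multiples of $2^{-J}$.

Let $c_i(w)=u_i(z_i(w))-p^*\cdot z_i(w)$. Then $c(0)=0$, $c(w)\le c$ and $\sum_ic_i(w)=w$. Thus,

$$\|c-c(w)\|_1=W^*-w. \tag{3}$$

The change in $c(\cdot)$ over a period $I$ lies in $Y_I$, whatever $p^*$ turns out to be.

Choose the power of two $\delta_0$ with $2^{J-1}\delta_0\le W^*<2^J\delta_0$. Since $W^*\ge1$, we have $\delta_0>2^{-J}$. For $j=0,\dots,J-1$, let $\delta_j=2^j\delta_0$ and $t_j=\delta_j(\lfloor W^*/\delta_j\rfloor-1)$. Then $\delta_j\le W^*-t_j<2\delta_j$ and $0=t_{J-1}<\dots<t_0$. Cut each $[t_{j+1},t_j]$ into intervals of length $\delta_j$. This divides $[0,t_0]$ into a family $\mathcal P$ of periods whose successors end by $W^*$.

The endpoints of $I\in\mathcal P$ are within $4|I|$ and $3|I|$ of $W^*$. By (3), the change in $c(\cdot)$ over $I$ has $\ell_1$ norm at most $7|I|$. By Lemma 2, its $i$th coordinate is at most $7l|I|s_i^I$. Also, (3) and $2^J>n/l$ give $c_i-c_i(t_0)<2\delta_0\le4lW^*/n$. Adding,

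$$c_i\le7l\Big(\sum_{I\in\mathcal P}|I|s_i^I+\frac{W^*}n\Big)\le7l(J+1)g_i .$$

Finally, $J+1\le\log_2(4n/l)$. ■

### 2.1 Schedules of claims

For the upper bound, we construct a history of trade that could end at many different dates and prices. Each possible ending gives some pairs of traders a claim, and the procedure must provide for all of these claims.

A *schedule* in $R^h$ consists of finitely many *accounts* $j$, affine functions $a_j^t:R^h\to R$ for $t=0,\dots,N$, and prices $p^1,\dots,p^N\in R^h$. We require that $a_j^0=0$, that $\sum_ja_j^t$ is a constant $w_t$, and that

$$a_j^r(p^t)\le a_j^{t-1}(p^t)\le a_j^t(p^t),\qquad 0\le r<t\le N,\ \text{all } j. \tag{4}$$

We think of $a_j^t(p)$ as the utility of a holding less its cost at $p$. The passage from $t-1$ to $t$ is *stage* $t$. It is *idle* if $a^t=a^{t-1}$. The *claim* of account $j$ is $M_j=\max_{t\ge1}a_j^t(p^t)$.

**Lemma 4** *If a schedule in $R^h$ has at most $n/2$ accounts and $h+2\le l$, then $\alpha(n,l)\sum_jM_j\le w_N$.*

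**Proof.** By adding zero accounts and unused coordinates, we may assume that there are $\lfloor n/2\rfloor$ accounts and that $h=l-2$. We add $\eta t$ to every $a_j^t$, and let $\eta\downarrow0$ at the end. The inequalities (4) are then strict between distinct dates, and $w_t$ is strictly increasing. Multiplying all accounts by a constant, we assume $w_1\ge1$.

*A reference path.* Write $a_j^t(p)=b_j^t-p\cdot y_j^t$, so that $\sum_jy_j^t=0$ and $\sum_jb_j^t=w_t$. Let $\gamma_j^t=a_j^t(p^t)-a_j^{t-1}(p^t)>0$. For large durations $T_1,\dots,T_N$, define

$$\zeta_j^0=0,\qquad\zeta_j^t=\zeta_j^{t-1}+\sqrt{T_t\gamma_j^t-|y_j^t-y_j^{t-1}|^2}.$$

Account $j$ is represented by two traders, $j^+$ and $j^-$. For $i=j^\pm$, put

$$\bar z_i^t=(y_j^t,\pm\zeta_j^t),\qquad q_i^t=(p^t,0)+\frac{\bar z_i^t-\bar z_i^{t-1}}{T_t},\qquad L_i^t(z)=b_j^{t-1}+q_i^t\cdot(z-\bar z_i^{t-1}).$$

Then

$$L_i^t(\bar z_i^r)-b_j^r=a_j^{t-1}(p^t)-a_j^r(p^t)+\frac{(\bar z_i^t-\bar z_i^{t-1})\cdot(\bar z_i^r-\bar z_i^{t-1})}{T_t}. \tag{5}$$

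This is zero for $r=t-1$ and for $r=t$. For $r<t-1$, the last term tends to zero as $T_t\to\infty$ with the earlier durations fixed. For $r>t$, it tends to $+\infty$ as $T_r\to\infty$ with the earlier durations fixed. Choosing $T_1,T_2,\dots$ successively, we make (5) positive whenever $r\notin\{t-1,t\}$.

Let $\bar z(\tau)\in Z$ move linearly from $\bar z^{t-1}$ to $\bar z^t$ during stage $t$, which lasts $T_t$. If $n$ is odd, the remaining trader has $\bar z_i=0$ and $q_i^t=(p^t,0)$. During stage $t$, the velocity of $\bar z_i$ is $q_i^t-\frac1n\sum_kq_k^t$.

*One economy for each ending.* For $t=1,\dots,N$ and $i=j^\pm$, let

$$F_i^t(z)=\min\{L_i^1(z),\dots,L_i^N(z),\ a_j^t(p^t)+(p^t,0)\cdot z\}. \tag{6}$$

For the remaining trader, if any, let $F_i^t(z)=\min_r\,(p^r,0)\cdot z$. The last entry of (6) exceeds $b_j^r$ at $\bar z_i^r$ by $a_j^t(p^t)-a_j^r(p^t)$, which is positive for $r<t$ and zero for $r=t$. With (5), this gives $F_i^t(0)=0$ and the following facts.

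(a) $F_i^t=F_i^N$ near $\bar z_i(\tau)$, for every $\tau$ before the end of stage $t$.

(b) During stage $r$, the vector $q_i^r$ is a supergradient of $F_i^N$ at $\bar z_i(\tau)$, and $\sum_iF_i^N(\bar z_i(\tau))$ rises linearly from $2w_{r-1}$ to $2w_r$.

(c) The maximum of $\sum_iF_i^t$ on $Z$ is $2w_t$. The last entries of (6) give the bound, and $\bar z^t$ attains it.

(d) For large $\zeta$, $F_{j^+}^t(0,\zeta)+F_{j^-}^t(0,-\zeta)=2a_j^t(p^t)$. This is because the last coordinate of every $q_{j^\pm}^r$ has the sign $\pm$.

To obtain $f_i^t$, convolve $F_i^t$ with a smooth probability density supported in the ball of radius $\sigma\le1$, subtract $\sigma\sqrt{1+|z|^2}$, and add the constant that makes $f_i^t(0)=0$. These functions are smooth and strictly concave, with uniformly bounded gradients. We have $f_i^t\le F_i^t+O(\sigma)$ everywhere and $f_i^t=F_i^t+O(\sigma)$ on bounded sets. Fix a vector $\beta$ with $Df_i^t+\beta\gg0$ for all $i,t,\sigma$. For $\varepsilon>0$, let $E_t$ have the utilities

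$$u_i(z)=f_i^t(\varepsilon z)+\varepsilon\beta\cdot z.$$

All constants in $O(\cdot)$ are independent of $\sigma$, $\varepsilon$ and the process. The terms in $\beta$ cancel in any trade within a coalition. By (c), $W$ tends to $-\infty$ at infinity in $Z$. By (c) and (d), $E_t$ is an economy for small $\sigma$, with

$$W^*=2w_t+O(\sigma),\qquad v(\{j^+,j^-\})\ge2a_j^t(p^t)-O(\sigma). \tag{7}$$

*Every efficient process follows the reference path.* Take an efficient process in $E_N$ and let $\xi=\varepsilon z$. Then $V_i=(\varepsilon Q_i,1)$, where $Q_i=Df_i^N(\xi_i)+\beta$ is bounded. Let $\bar\mu$ be the mean of the multipliers in (2), and let $\lambda_i=\mu_i/\bar\mu\in[0,n]$. We have

$$0\le V_i\cdot d_i/\bar\mu=\lambda_i-1+O(\varepsilon^2).$$

Since the $\lambda_i$ have mean one, $\lambda_i=1+O(\varepsilon^2)$, all $i$. By Lemma 1, $\bar\mu$ is locally bounded away from zero and infinity. Changing time by $d\tau=\varepsilon^2\bar\mu\,dw$,

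$$\frac{d\xi_i}{d\tau}=Df_i^N(\xi_i)-\frac1n\sum_kDf_k^N(\xi_k)+O(\varepsilon^2).$$

Hence $\xi$ stays in a fixed bounded set for $\tau\le\sum_tT_t$. During stage $r$, concavity and (b) give

$$\begin{aligned}\frac12\frac d{d\tau}|\xi-\bar z|^2&=\sum_i\big(Df_i^N(\xi_i)-q_i^r\big)\cdot(\xi_i-\bar z_i)+O(\varepsilon^2)\\&\le\sum_i\big[f_i^N(\xi_i)-f_i^N(\bar z_i)-F_i^N(\xi_i)+F_i^N(\bar z_i)\big]+O(\varepsilon^2)=O(\sigma+\varepsilon^2).\end{aligned}$$

So $|\xi-\bar z|^2=O(\sigma+\varepsilon^2)$ as long as both paths are defined. For small $\sigma$ and $\varepsilon$, the process lasts beyond any given $\tau<\sum_tT_t$. Otherwise, by (b), its total gain would stay bounded away from $2w_N$, contrary to (7).

*Adding the claims.* Suppose an efficient local procedure guarantees $\alpha\ge0$. Let $G_j$ be the final gain of the pair $\{j^+,j^-\}$ in $E_N$. Fix $\delta>0$, and choose $\tau_t$ in the interior of stage $t$ at which the sum in (b) exceeds $2w_t-\delta$.

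For small $\sigma$, (a) shows that $f_i^t=f_i^N$ on a fixed neighborhood of $\bar z_i([0,\tau_t])$. For small $\sigma$ and $\varepsilon$, the path $\xi_i$ stays in this neighborhood until $\tau_t$. By locality, the procedure makes the same trades in $E_t$ up to then. By (7), less than $2\delta$ then remains to be divided in $E_t$. Since gains never fall, the pair ends with at most $G_j+2\delta$ in $E_t$.

Taking the $t$ that defines $M_j$, we get $\alpha(2M_j-\delta)\le G_j+2\delta$. Also, $\sum_jG_j\le2w_N+\delta$. We sum over $j$ and let $\delta\downarrow0$. ■

### 2.2 A schedule with large claims

We now create claims of total size $1/2$ at each of $k$ time scales, while $w_N$ stays bounded. The prices move along a rough curve. Its construction borrows from Assouad [1] the device of placing nearby scales in different coordinates.

**Lemma 5** *There are an integer $\kappa\ge7$ and constants $c_0,C_0>0$ with the following property. For each $k\ge1$, there are real analytic maps $X,Y:[0,1]\to R^{2\kappa}$ and $H:[0,1]\to R$ such that, writing $\delta=|\theta-\omega|$ and*

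$$B(\omega,\theta)=H(\theta)-H(\omega)-Y(\omega)\cdot\big(X(\theta)-X(\omega)\big),$$

*we have*

$$|X(\theta)-X(\omega)|\le C_0\delta^{2/3},\qquad|Y(\theta)-Y(\omega)|\le C_0\delta^{1/6},\qquad|B(\omega,\theta)|\le C_0\delta^{5/6},$$

*and $B(\omega,\theta)\ge c_0\delta^{5/6}$ whenever $\delta\ge2^{-k}$.*

**Proof.** Regard $R^{2\kappa}$ as $\kappa$ orthogonal planes. For $i=0,\dots,k$, let $e_i(\theta)$ be the vector $(\cos2^i\theta,\sin2^i\theta)$ in plane number $i$ mod $\kappa$. Put $\pi_{ij}=2^{-i/6-2j/3}$ and

$$X=\sum_j2^{-2j/3}e_j,\qquad Y=\sum_i2^{-i/6}e_i,\qquad H=\sum_{i<j}\pi_{ij}\,e_i\cdot e_j .$$

We have $|e_i(\theta)-e_i(\omega)|\le\min(2,2^i\delta)$. For $0<\gamma<1$, splitting the sum where $2^i\delta$ passes one gives

$$\sum_{i\ge0}2^{-i\gamma}\min(2,2^i\delta)\le C_\gamma\delta^\gamma. \tag{8}$$

The bounds on $X$ and $Y$ follow. Next,

$$\begin{aligned}B(\omega,\theta)=\sum_i2^{-5i/6}(1-\cos2^i\delta)&+\sum_{i<j}\pi_{ij}\big(e_i(\theta)-e_i(\omega)\big)\cdot e_j(\theta)\\&-\sum_{i>j}\pi_{ij}\,e_i(\omega)\cdot\big(e_j(\theta)-e_j(\omega)\big).\end{aligned}$$

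The first sum has non-negative terms and is at most $C_{5/6}\delta^{5/6}$. If $2^{-k}\le\delta\le1$, some $i\le k$ has $1\le2^i\delta<2$, so this sum is at least $(1-\cos1)(\delta/2)^{5/6}$.

In the other two sums, a term vanishes unless $\kappa$ divides $i-j$. By (8), their total is at most

$$2\Big(\sum_{r\ge1}2^{-r\kappa/6}\Big)C_{5/6}\,\delta^{5/6}$$

in absolute value. We choose $\kappa$, independently of $k$, so that this is at most half of the preceding lower bound. ■

**Lemma 6** *Let $h=2\kappa+1$. There is a constant $A>0$ such that, for each $k\ge1$, some schedule in $R^h$ has $w_N=A$ and consists of one account, called the bank, and $2^{k+1}-2$ other accounts whose claims total at least $k/2$.*

**Proof.** Let $P(\theta)=(X(\theta),H(\theta))\in R^h$. The other accounts are the pairs $j=(\rho,\omega)$, with $\rho\in\{2^{-1},\dots,2^{-k}\}$ and $\omega\in\{\rho,2\rho,\dots,1\}$. Since $B(\omega,\theta)$ is affine in $P(\theta)$, there is an affine function $\phi_j$ with

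$$\phi_j(P(\theta))=1-\frac{2B(\omega,\theta)}{c_0\rho^{5/6}} .$$

This equals one at $\theta=\omega$. It is negative when $|\theta-\omega|\ge\rho$, and in particular at $\theta=0$.

For a large integer $U$, let

$$\psi(x)=\frac1U\sum_{r=0}^{U-1}\max\Big(0,x-\frac rU\Big),\qquad\Psi_j=\rho\,\psi\circ\phi_j .$$

Then $\psi(1)\ge1/2$. A line supporting $\psi$ at $y$ falls short of $\psi$ at $x$ by at most

$$|x-y|\min\big(1,\ |x-y|+1/U\big), \tag{9}$$

and by nothing if $x,y<0$. By a *support at $\theta$* for account $j$ we mean a function $\rho\,\ell\circ\phi_j$, where $\ell$ is a line supporting $\psi$ at $\phi_j(P(\theta))$.

We show that there is $A$, independent of $k$, such that for large $U$, any supports $\ell_j$ at $\theta$ and any $\theta'$ satisfy

$$\sum_j(\Psi_j-\ell_j)(P(\theta'))\le A|\theta'-\theta|. \tag{10}$$

Let $\delta=|\theta'-\theta|$. An account contributes only if $\omega$ is at distance less than $\rho$ from $\theta$ or from $\theta'$. For each $\rho$, at most four accounts do so. We use the identity

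$$B(\omega,\theta')-B(\omega,\theta)=B(\theta,\theta')+\big(Y(\theta)-Y(\omega)\big)\cdot\big(X(\theta')-X(\theta)\big),$$

with $\theta$ and $\theta'$ exchanged if necessary. By Lemma 5, each contributing account satisfies

$$|\phi_j(P(\theta'))-\phi_j(P(\theta))|\le C_1\big[(\delta/\rho)^{5/6}+(\delta/\rho)^{2/3}\big].$$

By (9), the left side of (10) is at most

$$C_2\sum_{\rho\ge\delta}\rho(\delta/\rho)^{4/3}+C_2\sum_{\rho<\delta}\rho(\delta/\rho)^{5/6}+\frac1U\sum_j|\phi_j(P(\theta'))-\phi_j(P(\theta))|,$$

where $C_1$ and $C_2$ are absolute. The first two sums are geometric, and each is at most an absolute multiple of $\delta$. Since $P$ is Lipschitz, the last term is at most $\delta$ when $U$ is large in terms of $k$. This proves (10).

Each $\phi_j\circ P$ is analytic and not constant, so it meets the kinks of $\psi$ finitely often. Let $0=\theta_0<\dots<\theta_R=1$ include all such parameters and all multiples of $2^{-k}$. For each $j$ and $r$, one function $\ell_j^r$ is a support at every point of $[\theta_{r-1},\theta_r]$. We have $\ell_j^1=0$, and we set $\ell_j^{R+1}=\ell_j^R$.

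The bank always holds the total less the sum of the other accounts. For $r=1,\dots,R$, the schedule has two stages. In the first, at price $P(\theta_{r-1})$, the total rises from $A\theta_{r-1}$ to $A\theta_r$ and only the bank's account changes. In the second, at price $P(\theta_r)$, the total is fixed and each account $j$ changes from $\ell_j^r$ to $\ell_j^{r+1}$. Neither stage lowers any account at its own price. This is the second inequality in (4).

At every date, there is a parameter $\theta$ such that the total is $A\theta$ and the accounts $j$ are supports at $\theta$. This parameter never falls, and a stage that starts at parameter $\theta'$ has the price $P(\theta')$. At that price, account $j$ starts with $\Psi_j(P(\theta'))$, which no support exceeds. The bank starts with $A\theta'-\sum_j\Psi_j(P(\theta'))$. By (10), this is at least each of its earlier values $A\theta-\sum_j\ell_j(P(\theta'))$. So the first inequality in (4) holds.

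Finally, the price $P(\omega)$ occurs in the schedule, so $M_{(\rho,\omega)}\ge\rho\psi(1)\ge\rho/2$. The claims total at least $1/2$ for each of the $k$ values of $\rho$. ■

Lemmas 4 and 6 show that the order in Theorem 3 cannot be improved:

**Theorem 7** *There are absolute constants $C$ and $l_0$ such that, for $l_0\le l\le n$,*

$$\alpha(n,l)\le\frac C{l\log_2(4n/l)}.$$

**Proof.** Let $h$ be as in Lemma 6, and put

$$l_0=h+3,\qquad q=\Big\lfloor\frac{l-2}{h+1}\Big\rfloor,\qquad k=\lfloor\log_2(4n/l)\rfloor .$$

In the schedule of Lemma 6, write each account other than the bank as a linear function of $(p,1)\in R^{h+1}$. Divide $R^{q(h+1)}$ into $q$ blocks, and place a copy of these accounts on each block. Keep the same totals $w_t$, with a single bank holding the remainder.

Let $p^{t,b}$ be $(p^t,1)$ in block $b$ and zero elsewhere. At this price, the bank and the accounts of block $b$ take, at all dates, their old values at $p^t$. The remaining accounts vanish. We carry out stage $t$ in all blocks at the price $p^{t,1}$, and follow it by idle stages at $p^{t,2},\dots,p^{t,q}$. This is a schedule with final total $A$ and claims totaling at least $qk/2$.

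Since $h+1\ge16$, it has at most $q2^{k+1}\le(l/16)(8n/l)=n/2$ accounts. Also, $q(h+1)+2\le l$. By Lemma 4, $\alpha(n,l)\le2A/(qk)$. The result follows from $q\ge l/(2l_0)$ and $k\ge\frac12\log_2(4n/l)$. ■

## 3 Applications and Examples

### 3.1 Equal Division with Many Goods

With four traders and three goods, it is already impossible to end always in the core. With many goods and an even number of traders, no revision of the shares improves on equal division.

**Corollary 8** *For $n\ge4$ and $l\ge3$,*

$$\frac2n\le\alpha(n,l)\le\frac1{\min(l-1,\lfloor n/2\rfloor)}.$$

*In particular, if $n$ is even and $l>n/2$, then $\alpha(n,l)=2/n$, and equal shares attain it.*

**Proof.** A single trader has $v(S)=0$. Under equal shares, any larger coalition receives at least $2W^*/n\ge2v(S)/n$.

For the upper bound, let $\nu=\min(l-1,\lfloor n/2\rfloor)$. Let $a_1^1,\dots,a_\nu^1$ be the barycentric coordinates of a simplex in $R^{\nu-1}$, and let $p^1$ be its center. Add an idle stage at each vertex. The final total is one and each of the $\nu$ claims is one. Lemma 4 applies. ■

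### 3.2 Fixed Equity Criteria

Call an efficient procedure *memoryless* if its share ratio is a continuous function of the current gradients $(V_1,\dots,V_n)$, defined when these are not all equal. The M70 process, $d_i=V_i/|V_i|-\frac1n\sum_jV_j/|V_j|$, is memoryless. So are the processes given by Program 1 of [14] with fixed share ratios and by Program 2 with fixed Nash exponents.

**Corollary 9** *If $n\ge4$ is even and $l\ge3$, no memoryless procedure guarantees more than $2/(n-2)$.*

**Proof.** Take a bank and $n/2-1$ other accounts. For each of the latter, $j$, consider the following schedule in $R$. Stage 1, at price 0, gives $j$ the function $p$ and the bank $-p$. Stage 2, at price 0, changes the bank to $1-p$. Stage 3 is idle, at price 1. The other accounts stay at zero. Condition (4) holds, and $a_j^3(1)=w_3=1$.

Form the economy $E_3$ in the proof of Lemma 4. The schedules for different $j$ are relabelings of each other, so we may use the same $\eta$, $T_t$ and $\beta$ for all of them. For small $\sigma$, the pair $\{j^+,j^-\}$ can obtain the fraction $1-O(\eta)$ of $W^*$ by itself. Stage 2 produces the fraction $1-O(\eta)$ of the gain on the reference path. Fix a compact interval in its interior that produces all but a fraction $\eta$ of the stage's gain. By (5), $F_i^3=L_i^2$ near the corresponding part of the reference path.

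Fix $\varepsilon$ small. For small $\sigma$, the process stays in this neighborhood throughout the interval and produces there the fraction $1-O(\eta)$ of $W^*$. As $\sigma\to0$, the gradients there tend uniformly to $V_i^0=(\varepsilon(q_i^2+\beta),1)$.

The vectors $q_i^2$ depend only on $T_2$ and on the price and the changes of stage 2. So $V^0$ does not depend on $j$. Choose $j$ so that the share of its pair at $V^0$ is at most $1/(n/2-1)$. By continuity, this pair ends with at most the fraction $2/(n-2)+O(\eta)$ of $W^*$. Let $\eta\downarrow0$. ■

Thus, for a fixed $l\ge3$ and even $n$, remembering past trades raises the guarantee from order $1/n$ to at least order $1/\log n$.

### 3.3 Processes That Are Not Efficient

In Lemma 4, efficiency keeps the process close to one path, whatever the shares. Without it, the traders can explore before they divide the gain. We now allow any piecewise smooth feasible path along which no trader's utility falls. Locality and guarantees are defined as before, with time in place of $w$.

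**Theorem 10** *Let $n\ge3$, $l\ge2$ and $0<\varepsilon<1$. Some local procedure that never lowers any trader's utility guarantees $1-\varepsilon$.*

**Proof.** Use equal shares until the aggregate gain is $\varepsilon/2$, at a point $z^0$. The set $\Gamma=\{z\in Z\mid W(z)\ge\varepsilon/2\}$ is a smooth convex body of dimension at least two, with $z^*$ in its interior. Every two-dimensional plane in $Z$ containing the normal line at $z^0$ cuts $\partial\Gamma$ in a smooth closed curve. This curve can be followed using the current gradients. The payments $dm_i=-Du_i\cdot dz_i$ sum to zero along it and keep every utility constant.

Go round these curves for a dense sequence of planes. Record finitely many points on each circuit, so that the recorded points become dense in $\partial\Gamma$. Since $n\ge3$, any point of $\Gamma$ can be moved to $\partial\Gamma$ without changing $z_i$. So the recorded bundles of trader $i$ become dense in a ball around $z_i^*$.

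After each circuit, let $\overline u_i\ge u_i$ be the minimum of the tangent planes at the recorded bundles. Let $\underline u_i\le u_i$ be the least concave function taking the recorded values. Stop exploring when there are a price $p$, positive numbers $\bar c_i$ and a point $z\in Z$ such that

$$\overline u_i(y)\le\bar c_i+p\cdot y\quad\text{for all } y,i,\qquad\sum_i\bar c_i<(1+\varepsilon/2)\sum_i\underline u_i(z_i).$$

This happens after finitely many circuits. Indeed, $\underline u_i(z_i^*)\to u_i(z_i^*)$, and $\overline u_i\to u_i$ uniformly on the ball. By strict concavity of $u_i$, the concave function $\overline u_i(y)-p^*\cdot y$ is eventually smaller on the boundary of the ball than at its center. Its maximum is then attained in the ball, and tends to $c_i$. So $p^*$ and $z^*$ eventually pass the test.

Finish with the constant shares $\bar c_i/\sum_j\bar c_j$. Since $W^*\ge1$,

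$$g_i\ge\frac{W^*-\varepsilon/2}{(1+\varepsilon/2)W^*}\,\bar c_i\ge(1-\varepsilon)\bar c_i .$$

The first part of the test gives $v(S)\le\sum_{i\in S}\bar c_i$ for every $S$. ■
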